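# An all-or-nothing law for postselected communication over a Gaussian channel and a noiseless qubit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In postselected communication the receiver may declare a transmission inconclusive, and errors are counted only when he does not. With free entanglement, the resulting capacities are known to be additive. We study the quantum capacity without entanglement assistance. We give a regularised formula valid for every channel and evaluate it for depolarising channels. Our main result concerns any bosonic Gaussian channel on finitely many modes that is not entanglement breaking. We show that $n$ uses of it, together with $\ell$ noiseless qubits, transmit $\Omega(n\ell)$ qubits with exponentially small conditional error, whenever $\ell$ lies between a channel-dependent multiple of $\log n$ and $n$. No constraint is placed on the energy or on the conclusive probability. A Gaussian channel in parallel with one noiseless qubit therefore has postselected quantum capacity one if it is entanglement breaking, and infinity otherwise. The noiseless qubit cannot in general be omitted. Without it, the capacity is zero for PPT channels, and we prove that it is finite for phase-insensitive channels in an explicit window below the entanglement-breaking threshold.

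## 1. Introduction

The entanglement-assisted capacity of a quantum channel has a single-letter formula [1]. The unassisted quantum capacity is far less tractable: it can be superactivated [2], and it has recently been shown to be uncomputable [3].

Ji, Regula, and Wilde [4] asked how much of this difficulty survives if the receiver may postselect. They showed that, in finite dimensions, the postselected entanglement-assisted capacities are given by an additive quantity, the projective mutual information. They left open the capacities without entanglement assistance. These are the ones that measure a channel's own ability to carry quantum information, since with free entanglement the channel only has to announce that a teleportation has succeeded.

Here we study the unassisted postselected quantum capacity $Q_{\mathsf{pU}}$. At first, postselection again appears to simplify matters. The capacity has a regularised formula and a strong converse, and two-way classical communication does not increase it. A $d$-dimensional depolarising channel with entanglement fidelity $p\geq1/d$ has capacity exactly $\log_2(dp)$, and adding a noiseless qubit adds one to this value.

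Our main theorem shows that Gaussian channels behave very differently. For every Gaussian channel $\mathcal N$ on finitely many modes, with no energy constraint,

$$
Q_{\mathsf{pU}}(\mathcal N\otimes\mathrm{id}_2)=\begin{cases}1&\text{if }\mathcal N\text{ is entanglement breaking},\\ \infty&\text{otherwise}.\end{cases}\tag{1}
$$

In fact, $O(\log n)$ noiseless qubits in total make the rate of $n$ channel uses diverge. The second case includes PPT channels, for which $Q_{\mathsf{pU}}(\mathcal N)=0$. It also includes ordinary thermal-loss channels for which we prove $Q_{\mathsf{pU}}(\mathcal N)<\infty$. Additivity thus fails by an infinite amount, with a noiseless qubit as the second channel.

Several earlier results are related. Distillation rates with unrestricted success probability were determined in Ref. [5] for nonentangling operations. That work gives the weaker upper bound $\log_2\frac{p(d-1)}{1-p}$ for depolarising channels. The conventional capacities of thermal-loss channels are finite even with unlimited energy and two-way communication [6]; see Ref. [7] for recent progress on them. Heralded attenuation and amplification can suppress *pure* loss [8], but they leave the noise parameter $\xi$ of Sec. 5 unchanged. Gaussian states are distillable precisely when they are not PPT [9], and there are PPT Gaussian states and channels that are entangled or not entanglement breaking, respectively [10, 11].

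Closest to Eq. (1) is the activation of bound entanglement [12]. Masanes [13] showed that every entangled state activates some suitably chosen mixed state. Ishizaka [14] showed that suitably chosen PPT states can raise the Schmidt rank of a pure state. In Eq. (1) neither resource is tailored to the other, and the gain per channel use is infinite.

Sec. 2 fixes notation, and Sec. 3 treats general and depolarising channels. Sec. 4 proves Eq. (1). Sec. 5 bounds the capacity of Gaussian channels used alone, and Sec. 6 lists what remains open. Two lemmas are proved in Appendices A and B.

## 2. Notation

Hilbert spaces are separable, and $\mathrm{id}_L$ is the identity channel on $\mathbb C^L$. A channel is *entanglement breaking* (respectively, *PPT*) if applying it to half of any bipartite state yields a separable state (respectively, a state with positive partial transpose).

Let $V:\mathbb H_A\to\mathbb H_B\otimes\mathbb H_E$ be a Stinespring isometry of a channel $\mathcal N$. A *filter* of $\mathcal N$ is an operator

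$$
F=(Y\otimes 1_E)VX,\qquad X:\mathbb C^K\to\mathbb H_A,\quad Y:\mathbb H_B\to\mathbb C^K,
$$

with $K$ finite and $X,Y$ bounded. We view $F$ as a $K\times K$ matrix with entries in $\mathbb H_E$, so that $\operatorname{Tr}F\in\mathbb H_E$. Its operator and Hilbert–Schmidt norms are $\|F\|$ and $\|F\|_2$. Define

$$
\nu(\mathcal N):=\sup_{F\neq0}\frac{\|\operatorname{Tr}F\|^2}{\|F\|_2^2}=\sup_{X,Y}\frac{\sum_i|\operatorname{Tr}[YN_iX]|^2}{\sum_i\|YN_iX\|_2^2},\tag{2}
$$

where the $N_i$ are Kraus operators of $\mathcal N$. The numerator and denominator are both linear in $\mathcal N$. Clearly $\nu\geq1$, and $\nu$ is supermultiplicative. We often use

$$
|\operatorname{Tr}Z|^2\leq\operatorname{rank}(Z)\,\|Z\|_2^2.\tag{3}
$$

For $s\in\mathbb C^m$, the unnormalised coherent state of $m$ modes is $\mathsf e(s):=\sum_j s^j|j\rangle/\sqrt{j!}$, where $j$ is a multi-index. These vectors span a dense subspace and satisfy $\langle\mathsf e(s'),\mathsf e(s)\rangle=e^{\langle s',s\rangle}$. Gaussian channels always have finitely many input and output modes. They map coherent states to Gaussian states with a fixed covariance matrix and a mean that depends affinely on the input amplitude.

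## 3. Unassisted postselected communication

### 3.1. Framework

We use the error criterion of Ref. [4].

**Definition 1 (pU protocols and capacity).** A postselected unassisted (pU) protocol over $\mathcal N$ consists of an encoding channel $\mathcal E$ on a $K$-dimensional system $M$ and a completely positive, trace-nonincreasing decoding map $\mathcal D$. With $\mathcal N':=\mathcal D\circ\mathcal N\circ\mathcal E$, its conditional error is

$$
1-\inf_{\psi_{RM}}\frac{\operatorname{Tr}[\psi\,\mathcal N'(\psi)]}{\operatorname{Tr}[\mathcal N'(\psi)]}.
$$

The infimum is over pure states, and the denominator is required to be positive. The capacity $Q_{\mathsf{pU}}(\mathcal N)$ is the supremum of the rates $\liminf_n\frac1n\log_2K_n$ of protocols over $\mathcal N^{\otimes n}$ whose conditional error tends to zero.

In a *two-way* protocol, the channel uses may also be interleaved with finitely many rounds of local instruments and classical communication, and either party may declare failure.

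**Lemma 1 (Filters and protocols).**

1. Every pU or two-way protocol that uses $\mathcal N$ $n$ times and has conditional error $\varepsilon$ satisfies $(1-\varepsilon)K\leq\nu(\mathcal N^{\otimes n})$.
2. If $\|F-1\otimes\varphi\|\leq\delta\|\varphi\|$ for some $\varphi\neq0$ and $\delta<1$, then $\rho\mapsto\operatorname{Tr}_E[F\rho F^\dagger]$ has conditional error at most $\delta^2/(1-\delta)^2$.

*Proof.* Fix all classical messages and all local Kraus operators. The operations of the sender, Alice, then compose into a single map $X$, because she receives no quantum system. Those of the receiver, Bob, compose into a single map $Y$. Hence $\mathcal N'$ is a sum of maps $\operatorname{Tr}_E[F\,\cdot\,F^\dagger]$. On a maximally entangled input its conditional fidelity is $\sum\|\operatorname{Tr}F\|^2/(K\sum\|F\|_2^2)$, which gives the first claim.

For the second, $F\psi$ has norm at least $(1-\delta)\|\varphi\|$, and its component orthogonal to $\psi\otimes\mathbb H_E$ has norm at most $\delta\|\varphi\|$. ∎

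### 3.2. A formula for the capacity

The following argument adapts the usual random-subspace coding and expurgation [15].

**Theorem 1 (pU quantum capacity).** For every channel $\mathcal N$,

$$
Q_{\mathsf{pU}}(\mathcal N)=\lim_{n\to\infty}\frac1n\log_2\nu(\mathcal N^{\otimes n})\in[0,\infty].
$$

No higher rate is attainable by two-way protocols with conditional error bounded away from one.

*Proof.* The limit exists by supermultiplicativity, and Lemma 1 gives the converse. By blocking, it suffices to achieve the rate $\log_2\nu_0$ for a filter $F$ of $\mathcal N$ whose ratio in Eq. (2) is $\nu_0>1$.

Conjugating $F$ by a unitary, assume that $X^\dagger X$ is diagonal. Then $X^{\otimes n}$ is proportional to an isometry on each of the at most $(n+1)^K$ type subspaces. The traces of the compressions of $F^{\otimes n}$ to these subspaces sum to $\operatorname{Tr}F^{\otimes n}$. One compression $F'$ therefore has ratio $\nu'\geq(n+1)^{-2K}\nu_0^n$. Its dimension $D$ is at least $\nu'$, by Eq. (3).

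Write $F'=1\otimes\varphi+\Delta$ with $\operatorname{Tr}\Delta=0$, so that $\|\Delta\|_2^2\leq\|F'\|_2^2=D^2\|\varphi\|^2/\nu'$. Fix $\delta\in(0,1)$, let $M:=\lfloor\delta^2\nu'/4\rfloor$, and let $\Pi$ be a Haar-random projector of rank $2M$. Then

$$
\mathbb E\|\Pi\Delta\Pi\|_2^2=\frac{2M(2MD-1)}{D(D^2-1)}\|\Delta\|_2^2\leq\frac{4M^2}{\nu'}\|\varphi\|^2 .
$$

Fix a $\Pi$ satisfying this bound. Within its range, compress to the $M$ right singular vectors of $\Pi\Delta\Pi$ with the smallest singular values. The remainder now has operator norm at most $\delta\|\varphi\|$. After rescaling, the encoder is an isometry and the decoder is a contraction, so Lemma 1 applies. Finally, let $\delta$ tend to zero slowly with $n$. ∎

### 3.3. Depolarising channels

**Proposition 1 (Depolarising channels).** Let $\mathcal N$ be the $d$-dimensional depolarising channel with entanglement fidelity $p\geq1/d$. For every $L\geq1$,

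$$
Q_{\mathsf{pU}}(\mathcal N\otimes\mathrm{id}_L)=\log_2(dp)+\log_2L .
$$

*Proof.* The choice $X=Y=1$ gives the lower bound.

As in Ref. [16], $\mathcal N$ is a mixture of unitary conjugates of a dephasing channel with the same fidelity. This channel applies each nontrivial power of the clock operator $Z$ with probability $p\theta$, where $\theta:=\frac{1-p}{(d-1)p}\leq1$. By linearity in Eq. (2), it suffices to bound $\nu$ for $n$ copies of the dephasing channel tensored with $\mathrm{id}_L$.

Put $F_z:=Y(Z^z\otimes1)X$ for $z\in\mathbb Z_d^n$. For $I\subseteq\{1,\dots,n\}$, every Fourier coefficient of the family $(F_z)_{\operatorname{supp}z\subseteq I}$ has rank at most $L^nd^{\,n-|I|}$. Eq. (3) and Parseval's identity give

$$
\sum_{\operatorname{supp}z\subseteq I}|\operatorname{Tr}F_z|^2\leq L^nd^{\,n-|I|}\sum_{\operatorname{supp}z\subseteq I}\|F_z\|_2^2 .
$$

Multiply by $\theta^{|I|}\big(\frac{1-\theta}d\big)^{n-|I|}$ and sum over $I$. Since $\theta+\frac{1-\theta}d=\frac1{dp}\leq1$, we obtain

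$$
\sum_z\theta^{|z|}|\operatorname{Tr}F_z|^2\leq(Ldp)^n\sum_z\theta^{|z|}\|F_z\|_2^2 ,
$$

where $|z|$ is the Hamming weight. Theorem 1 completes the proof. ∎

## 4. Gaussian channels with noiseless qubits

### 4.1. Normal form and cycles

**Lemma 2 (Normal form).** Let $\mathcal N$ be a Gaussian channel from $m_A$ to $m_B$ modes. There are an $m_A\times m_B$ matrix $C$, a linear map $E$ on $\mathbb C^{m_A+m_B}$, and polynomials $p_A,p_B$ with the following property. For $a(s):=e^{p_A(s)}\mathsf e(s)$ and $b(t):=e^{p_B(t)}\langle\mathsf e(\bar t)|$, and a suitable Stinespring isometry $V$,

$$
(b(t)\otimes1)\,V\,a(s)=f(s,t):=e^{s^{\mathsf T}Ct}\,\mathsf e\big(E(s,t)\big).\tag{4}
$$

*Proof.* For $v=(s,t)$, let $w(v):=(\langle\mathsf e(\bar t)|\otimes1)V\mathsf e(s)$. The Husimi function of a Gaussian state is Gaussian, so $\ln\|w(v)\|^2$ is a real quadratic polynomial. Write it as $2\operatorname{Re}p(v)+\langle v,Hv\rangle$, with $p$ holomorphic and $H$ Hermitian.

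A sesquiholomorphic kernel is determined by its diagonal. Hence

$$
\langle w(v'),w(v)\rangle=e^{p(v)+\overline{p(v')}+\langle v',Hv\rangle}.
$$

The Cauchy–Schwarz inequality with $v'=0$ shows that $H\geq0$. Set $E:=H^{1/2}$ and write $p(s,t)=s^{\mathsf T}Ct-p_A(s)-p_B(t)$. The two sides of Eq. (4) now have the same Gram kernel, so they agree up to an isometry on the minimal environment. ∎

We write $h(s,t):=\|E(s,t)\|^2$. Eq. (4) also holds for $\mathcal N^{\otimes n}$, with block-diagonal $C$ and $E$, whose norms do not depend on $n$.

The next lemma is the only place where the construction uses that $\mathcal N$ is not entanglement breaking.

**Lemma 3 (Cycle criterion).** Suppose that the Gaussian channel $\mathcal N$ is not entanglement breaking. Then there are $k\geq2$, vectors $s_i,t_i$, and real numbers $u_i,u_i'$, indexed by $i\in\mathbb Z_k$, such that

$$
\gamma_{ij}:=s_i^{\mathsf T}Ct_j+u_i+u_j'\qquad\text{and}\qquad r_{ij}:=\tfrac12h(s_i,t_j)
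$$

satisfy $\operatorname{Re}\gamma_{ii}>r_{ii}$ and $\operatorname{Re}\gamma_{i,i+1}<-r_{i,i+1}$ for all $i$.

*Proof.* See Appendix A. ∎

We also need a low-rank matrix that is supported on the diagonal and near the cyclic shift. It is built by interpolation on typical types, a technique used by Alman and Williams [17] for matrix rigidity. Related matrices for $k=2$ appear in Ref. [18].

**Lemma 4 (A low-rank matrix).** Let $k\geq2$ and $\delta\in(0,1)$. There is $\kappa\in(0,1]$ such that, for all large $m$, some matrix $G$ indexed by $\mathbb Z_k^m$ has the following properties.

1. $G_{xx}=1$ for all $x$.
2. If $y\neq x$ and $G_{yx}\neq0$, then $y_i=x_i+1$ for at least $(1-\delta)m$ indices $i$.
3. $\operatorname{rank}G\leq2^{-\kappa m}k^m$ and $\|G\|\leq1+e^{2km}$.

*Proof.* See Appendix B. ∎

### 4.2. Seed-shrinking codes

We call the noiseless system the *seed*. The plan is to start with a seed large enough to carry the whole message, and then to shrink it repeatedly using the *same* $n$ channel uses.

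**Definition 2 (Schemes).** A scheme on $n$ uses, with message dimension $K$ and seed dimension $L$, is a pair of compactly supported matrix-valued measures $\mathsf X(ds)\in\mathbb C^{L\times K}$ and $\mathsf Y(dt)\in\mathbb C^{K\times L}$. Its *output* is

$$
F=\iint\mathsf Y(dt)\,\mathsf X(ds)\otimes f(s,t).
$$

It has *size* at most $T$ if:

- both measures are supported in the ball of radius $\sqrt T$;
- both have total variation at most $e^T$ in operator norm;
- $\mathsf X$ integrates every holomorphic monomial of degree greater than $T$ to zero.

By Eq. (4), $F$ is the filter of $\mathrm{id}_L\otimes\mathcal N^{\otimes n}$ with $X=\int\mathsf X(ds)\otimes a(s)$ and $Y=\int\mathsf Y(dt)\otimes b(t)$. The $j$-photon component of $a(s)$ vanishes to order $j$ at the origin. The range of $X$ therefore involves at most $T$ photons.

**Proposition 2 (Shrinking the seed).** Let $\mathcal N$ be Gaussian and not entanglement breaking, and let $k$ be as in Lemma 3. There are $\Gamma\geq2$, $\kappa\in(0,1]$, and $m_0$, depending only on $\mathcal N$, such that the following holds whenever $m_0\leq m\leq n\leq T$.

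Given a scheme on $n$ uses with size at most $T$, seed dimension $L\geq k^m$, and output $F$, there is another scheme on $n$ uses with size at most $\Gamma T$, seed dimension at most $\Gamma T\,2^{-\kappa m}L$, and output $F'$ satisfying $\|F'-F\|\leq e^{-T}$.

The idea is as follows. Alice and Bob displace their coherent states in directions labelled by $x$ and $y$, and superpose displacements of different lengths. For $x=y$, the superposition acts like no displacement at all, so the environment learns nothing about $x$. This is a superoscillation of the kind introduced in Ref. [19]. For $y$ near the shift of $x$, the same superposition cancels. All other pairs are removed by $G$, which is cheaper to send through the seed than the identity.

*Proof.* Implicit constants depend only on $\mathcal N$.

*Step 1: directions.* Take the data of Lemma 3. For $x\in\mathbb Z_k^m$, put

$$
s_x:=m^{-1/2}(s_{x_1},\dots,s_{x_m},0,\dots,0),\qquad u_x:=\frac1m\sum_iu_{x_i},
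$$

and define $t_y$ and $u_y'$ likewise. All of these are $O(1)$. The quantities

$$
\gamma_{xy}:=s_x^{\mathsf T}Ct_y+u_x+u_y',\qquad r_{xy}:=\tfrac12h(s_x,t_y)
$$

are the averages over $i$ of $\gamma_{x_iy_i}$ and $r_{x_iy_i}$. The inequalities in Lemma 3 are strict. We can therefore fix $\sigma,\delta>0$, independent of $m$, such that the matrix $G$ of Lemma 4 satisfies

$$
\operatorname{Re}\gamma_{xx}\geq r_{xx}+3\sigma,\qquad\operatorname{Re}\gamma_{xy}\leq-r_{xy}-3\sigma\quad\text{if }x\neq y\text{ and }G_{yx}\neq0.\tag{5}
$$

*Step 2: a separating polynomial.* Let $R:=\max_{i,j}(|\gamma_{ij}|+r_{ij})+2\sigma$ and

$$
\Omega_\pm:=\{\lambda\in\mathbb C:|\lambda|\leq R,\ \pm\operatorname{Re}\lambda\geq\sigma\}.
$$

We use the Bernstein–Walsh theorem [20, Sec. 6.3]: a function holomorphic near a compact set with connected complement can be approximated uniformly on that set by polynomials, with error decaying exponentially in the degree. It gives $c_1>0$ and, for all large $D$, a polynomial $q(\lambda)=\sum_{j\leq D}q_j\lambda^j$ with

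$$
|q-1|\leq e^{-c_1D}\ \text{ on }\Omega_+,\qquad|q|\leq e^{-c_1D}\ \text{ on }\Omega_-.
$$

Cauchy's estimates on a fixed disc inside $\Omega_-$ show that $\sum_j|q_j|\leq e^{O(D)}$.

For a vector-valued entire function $\phi(\tau)=\sum_j\phi_j\tau^j$, define

$$
\Lambda[\phi]:=\sum_{j\leq D}q_j\,j!\,\phi_{2j}.
$$

Multiplying power series gives, for every entire $g$,

$$
\Lambda\big[e^{\gamma\tau^2}g(\tau)\big]=\sum_{j\geq0}q^{(j)}(\gamma)\,g_{2j}.\tag{6}
$$

*Step 3: the main estimate.* Fix $s,t$ with $|s|^2,|t|^2\leq T$, and $x,y$ with $G_{yx}\neq0$. Let

$$
\phi_{xy}(\tau):=e^{\tau^2(u_x+u_y')}f(s+\tau s_x,\,t+\tau t_y).
$$

Then $\phi_{xy}(\tau)=e^{\gamma_{xy}\tau^2}g(\tau)$, where

$$
g(\tau)=e^{s^{\mathsf T}Ct+\tau(s_x^{\mathsf T}Ct+s^{\mathsf T}Ct_y)}\,\mathsf e\big(E(s,t)+\tau E(s_x,t_y)\big).
$$

In particular, $g(0)=f(s,t)$. With $\rho:=r_{xy}+\sigma$,

$$
\ln\|g(\tau)\|\leq O(T)+O(\sqrt T)\,|\tau|+r_{xy}|\tau|^2\leq O(T)+\rho|\tau|^2 .
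$$

Cauchy's estimate on the circle $|\tau|^2=j/\rho$, together with $j!\,(e/j)^j\leq3(j+1)$, gives

$$
j!\,\|g_{2j}\|\leq3(j+1)\rho^j\,e^{O(T)}.
$$

By Eq. (5), the closed disc of radius $\rho+\sigma$ about $\gamma_{xy}$ lies in $\Omega_+$ if $x=y$, and in $\Omega_-$ otherwise. Hence

$$
\big|q^{(j)}(\gamma_{xy})-\delta_{xy}\delta_{j0}\big|\leq e^{-c_1D}\,j!\,(\rho+\sigma)^{-j}.
$$

Insert both bounds into Eq. (6). Since $\sum_j(j+1)\big(\frac\rho{\rho+\sigma}\big)^j\leq(R/\sigma)^2$,

$$
\big\|\Lambda[\phi_{xy}]-\delta_{xy}f(s,t)\big\|\leq e^{O(T)-c_1D}.
$$

The implicit constant does not depend on $D$. Moreover $\sum_{x,y}|G_{yx}|\leq e^{O(T)}$, because $m\leq T$. We can thus choose $D=\lceil c_2T\rceil$, with a constant $c_2$, such that

$$
\Big\|\sum_{x,y}G_{yx}|y\rangle\langle x|\otimes\Lambda[\phi_{xy}]-1\otimes f(s,t)\Big\|\leq e^{-3T}\qquad\text{whenever }|s|^2,|t|^2\leq T.\tag{7}
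$$

*Step 4: local implementation.* Factor $G=G_BG_A$ through $\mathbb C^{\operatorname{rank}G}$, with $\|G_A\|\leq\|G\|$ and $\|G_B\|\leq1$. Let $W$ be the matrix indexed by $0\leq i,i'\leq2D$ with

$$
W_{i'i}:=q_j\,j!\,D^{-j}\quad\text{if }i+i'=2j\leq2D,
$$

and with all other entries zero. Since $j!\leq D^j$, we have $\|W\|\leq\sum_j|q_j|$.

For $|\zeta|=1$, let $\mathbf v_\zeta:=\sum_{i=0}^{2D}\zeta^{-i}|i\rangle$. Define measures $\mathsf X_0$ and $\mathsf Y_0$ by placing

$$
e^{D\zeta^2u_x}\,G_A|x\rangle\langle x|\otimes\mathbf v_\zeta\quad\text{at }\sqrt D\,\zeta s_x,\qquad e^{D\zeta^2u_y'}\,|y\rangle\langle y|G_B\otimes\mathbf v_\zeta^{\mathsf T}W\quad\text{at }\sqrt D\,\zeta t_y,
$$

respectively, then summing over $x$ or $y$ and averaging over $\zeta$. This scheme has message dimension $k^m$, seed dimension $(2D+1)\operatorname{rank}G$, and size $O(T)$.

The two circle averages extract $D^{(i+i')/2}$ times the coefficient of $\tau^i\tau'^{\,i'}$ in

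$$
e^{\tau^2u_x+\tau'^2u_y'}f(s+\tau s_x,\,t+\tau't_y).
$$

Summing these against $W_{i'i}$ gives $\Lambda[\phi_{xy}]$. Therefore

$$
\iint\mathsf Y_0(dt')\,\mathsf X_0(ds')\otimes f(s+s',t+t')=\sum_{x,y}G_{yx}|y\rangle\langle x|\otimes\Lambda[\phi_{xy}].\tag{8}
$$

*Step 5: composition.* Pad the given seed with zeros to dimension $k^mL'\leq2L$, and form the convolutions

$$
\mathsf X':=(\mathsf X_0\otimes1_{L'})*\mathsf X,\qquad\mathsf Y':=\mathsf Y*(\mathsf Y_0\otimes1_{L'}).
$$

Under convolution, radii and degrees add, and total variations are submultiplicative. The new size is thus $O(T)$. The new seed dimension is $(2D+1)L'\operatorname{rank}G=O(T)\,2^{-\kappa m}L$. Finally, Eqs. (7) and (8) give $\|F'-F\|\leq e^T\cdot e^{-3T}\cdot e^T=e^{-T}$. ∎

### 4.3. The all-or-nothing law

**Theorem 2 (Gaussian channels with noiseless qubits).** Let $\mathcal N$ be a Gaussian channel that is not entanglement breaking. There are $c,c'>0$, depending only on $\mathcal N$, with the following property. For all integers $n\geq2$ and $\ell$ with $c'\log_2n\leq\ell\leq n$, some pU protocol over $\mathcal N^{\otimes n}\otimes\mathrm{id}_2^{\otimes\ell}$ transmits at least $cn\ell$ qubits with conditional error at most $2^{-n}$. It sends at most $2^\ell$ photons.

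Moreover, Eq. (1) holds for every Gaussian channel.

*Proof.* Let $\lambda:=\log_2k$ and $K:=2^{\lceil cn\ell\rceil}$. Start with the scheme in which $L=K$ and both measures are the identity matrix placed at the origin. Its output is $1\otimes f(0,0)$, and its size is at most $n$.

Let $\beta$ denote $\log_2$ of the current seed dimension. While $\beta>\ell-1$, apply Proposition 2 with $m:=\min\{n,\lfloor\beta/\lambda\rfloor\}$, taking $T=n\Gamma^{j-1}$ at the $j$th step. For large $c'$,

$$
m\geq\min\Big\{n,\frac\beta{2\lambda}\Big\}\geq\frac\ell{4\lambda}\geq m_0.
$$

The $j$th step lowers $\beta$ by at least $\kappa m/2$, provided that

$$
n\Gamma^j\leq2^{\kappa\ell/(8\lambda)}.\tag{9}
$$

Under this proviso, $\beta$ falls by at least $\kappa n/2$ per step until it is below $2\lambda n$. After that, each step multiplies it by at most $1-\kappa/(4\lambda)$. The process thus ends within $2c\ell/\kappa+O(\log n)$ steps. If $c$ is small enough and $c'$ is large enough, Eq. (9) holds for all these steps.

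The final scheme has seed dimension at most $2^{\ell-1}$ and size at most $2^\ell$. Its output satisfies

$$
\|F-1\otimes f(0,0)\|\leq\sum_{j\geq0}e^{-n\Gamma^j}\leq2e^{-n}.
$$

Rescale the associated $X$ and $Y$ to contractions. Alice applies an instrument with successful Kraus operator $X$, and sends the vacuum if it fails. She records the outcome in the one remaining noiseless qubit. Bob is conclusive only if she succeeded and his own operation $Y$ succeeds. Since $\|f(0,0)\|=1$, Lemma 1 bounds the conditional error by $4e^{-2n}/(1-2e^{-n})^2\leq2^{-n}$.

Taking $\ell=n$ gives the second case of Eq. (1).

Now suppose that $\mathcal N$ is entanglement breaking. A filter of $\mathcal N^{\otimes n}\otimes\mathrm{id}_2^{\otimes n}$ involves only finite-dimensional subspaces of the input and output. The compression of $\mathcal N^{\otimes n}$ to these has a separable Choi operator, and hence rank-one Kraus operators. By Eq. (3), $\nu(\mathcal N^{\otimes n}\otimes\mathrm{id}_2^{\otimes n})\leq2^n$. Theorem 1 then gives the first case. ∎

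**Corollary 1 (Finite energy).** Let $\mathcal N$ be Gaussian and not entanglement breaking. Restrict the input of $n$ uses to the subspace with at most $N_Sn$ photons. The optimal pU rate over $\mathcal N\otimes\mathrm{id}_2$ is then $\Theta(\log N_S)$ as $N_S\to\infty$.

*Proof.* Let $J:=\lfloor\log_\Gamma N_S\rfloor$ and $m:=\lfloor(n-1)/\lambda\rfloor$. Start the iteration at $\beta=n-1+\lfloor J\kappa m/2\rfloor$, keep $m$ fixed, and stop once $\beta\leq n-1$. For large $n$, each of the first $J$ steps lowers $\beta$ by at least $\kappa m/2$. The final size is thus at most $N_Sn$, and the rate is $1+J\kappa/(2\lambda)$. The upper bound follows from Lemma 1 and Eq. (3), since the permitted input space has dimension $2^{O(n\log N_S)}$. ∎

**Remark 1 (Erasure channels as seeds).** A qubit erasure channel with any erasure probability below one can replace $\mathrm{id}_2$ in the construction, because Bob may declare failure whenever an erasure occurs.

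## 5. Gaussian channels alone

If $\mathcal N$ is PPT, then every filter of $\mathcal N^{\otimes n}$ has a PPT Choi state, whose overlap with the maximally entangled state is at most $1/K$. Hence $\nu(\mathcal N^{\otimes n})=1$. For the PPT Gaussian channels of Ref. [11], which are not entanglement breaking, we conclude that

$$
Q_{\mathsf{pU}}(\mathcal N)=0,\qquad Q_{\mathsf{pU}}(\mathrm{id}_2)=1,\qquad Q_{\mathsf{pU}}(\mathcal N\otimes\mathrm{id}_2)=\infty.
$$

One might expect a channel of positive capacity to be able to supply its own seed. We now show that this can fail.

A single-mode *phase-insensitive* channel maps the coherent state of amplitude $\alpha$ to a displaced thermal state with amplitude $\sqrt\eta\,\alpha$ and $\bar n$ thermal photons. This class contains the thermal-loss, amplifier, and additive-noise channels. For $\eta>0$, define

$$
\xi:=\sqrt{\bar n(1+\bar n-\eta)/\eta}.
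$$

The channel is entanglement breaking exactly when $\bar n\geq\eta$, that is, when $\xi\geq1$.

**Theorem 3 (Finite capacity without a seed).** Let $\mathcal N$ be phase insensitive with $\sqrt3/2<\xi<1$. Choose $r$ and $\zeta$ with $\sqrt3/2<\sqrt3\,r<\zeta<\xi$, and put $\theta:=\frac1\pi\arccos\frac1{2r}$. Then

$$
\log_2\frac1\xi\leq Q_{\mathsf{pU}}(\mathcal N)\leq-\frac2\theta\left[\frac13\log_2\Big(1-\frac{3r^2}{\zeta^2}\Big)+\log_2\Big(1-\frac\zeta\xi\Big)\right]<\infty.
$$

*Proof.* In the notation of Lemma 2,

$$
\|w(s,t)\|^2\propto\exp\frac{2\sqrt\eta\operatorname{Re}(st)+(1+\bar n-\eta)|s|^2+\bar n|t|^2}{1+\bar n}.
$$

After rescaling $s$ and $t$, we have $f(s,t)=e^{s\cdot t}\,\mathsf e(\sqrt\xi s,\sqrt\xi t)$ for $n$ uses, where $s\cdot t:=s^{\mathsf T}t$.

Let $\|\cdot\|_\xi$ be the $L^2$ norm for the circular complex Gaussian measure of variance $\xi$ per coordinate, using the Hilbert–Schmidt norm for matrix values. We may identify $\mathsf e(\sqrt\xi s,\sqrt\xi t)$ isometrically with the function $e^{s\cdot z+t\cdot w}$ of $(z,w)\in\mathbb C^{2n}$. Coherent states span a dense subspace, so $\nu(\mathcal N^{\otimes n})$ is the supremum of $\|\chi\|_\xi^2/\|F\|_\xi^2$ over finite sums

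$$
F(z,w)=\sum_{a,b}Y_bX_a\,e^{s_a\cdot t_b+s_a\cdot z+t_b\cdot w},\qquad\chi:=\operatorname{Tr}F.\tag{10}
$$

Here the $X_a$ are row vectors and the $Y_b$ are column vectors. This is where the absence of a seed enters.

*A cubic identity.* For a $3\times3$ matrix $M$, define

$$
\Phi(M):=\sum_{a_1,a_2,a_3}\ \sum_{b_1,b_2,b_3}\ \prod_{i=1}^3(X_{a_i}Y_{b_i})\,\exp\sum_{i,j}M_{ij}\,s_{a_i}\cdot t_{b_j}.
$$

For a $3\times3$ matrix $Z$ with $\|Z\|<\zeta$, let $g_Z:=\exp\big(\zeta^{-2}\sum_{i,j}\overline{Z_{ij}}\,z_i\cdot w_j\big)$, a function on $\mathbb C^{6n}$. The singular value decomposition and the reproducing property give

$$
\|g_Z\|_\zeta^2=\det\Big(1-\frac{Z^\dagger Z}{\zeta^2}\Big)^{-n},\qquad\Big\langle g_Z,\,e^{\sum_i(s_i\cdot z_i+t_i\cdot w_i)}\Big\rangle_\zeta=e^{\sum_{i,j}Z_{ij}s_i\cdot t_j}.
$$

Let $\chi_3:=\operatorname{Tr}[F(z_1,w_1)F(z_2,w_2)F(z_3,w_3)]$, so that $\|\chi_3\|_\zeta\leq\|F\|_\zeta^3$. The expansion of $\chi_3$ has coefficients $\prod_i(X_{a_i}Y_{b_{i+1}})$. Relabelling the $b_i$ cyclically, we find

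$$
\Phi(1+Z)=\langle g_Z,\chi^{\otimes3}\rangle_\zeta,\qquad\Phi\big((1+Z)P\big)=\langle g_Z,\chi_3\rangle_\zeta,\tag{11}
$$

where $P$ is the cyclic permutation matrix with $P_{j,j-1}=1$.

*Interpolation.* Consider the entire function $\psi(\tau):=\Phi\big((1-\tau)1+\tau P\big)$, which has $\psi(0)=\chi(0)^3$. Apply Eq. (11) with $Z=\tau(P-1)$ and with $Z=(1-\tau)(P^{-1}-1)$, respectively. The singular values of $P^{\pm1}-1$ are $\sqrt3,\sqrt3,0$. With $\mu:=(1-3r^2/\zeta^2)^{-1}$, we obtain

$$
|\psi(\tau)|\leq\mu^n\|\chi\|_\zeta^3\quad\text{if }|\tau|\leq r,\qquad|\psi(\tau)|\leq\mu^n\|F\|_\zeta^3\quad\text{if }|1-\tau|\leq r.
$$

Since $r>1/2$, the second bound holds on a fraction $\theta$ of the circle $|\tau|=r$. Subharmonicity of $\ln|\psi|$ gives

$$
|\chi(0)|^2\leq\mu^{2n/3}\,\|F\|_\zeta^{2\theta}\,\|\chi\|_\zeta^{2(1-\theta)}.\tag{12}
$$

*Averaging.* For $y,y_0\in\mathbb C^{2n}$, put $F_{y_0}(y):=F(y+y_0)\,e^{-\langle y_0,y\rangle/\xi}$. This again has the form (10). Indeed, the exponential shifts all $s_a$ by one vector and all $t_b$ by another, and every extra factor can be absorbed into $X_a$ or $Y_b$.

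Draw $y_0$ from the Gaussian measure of variance $\xi$. Then $\mathbb E|\chi_{y_0}(0)|^2=\|\chi\|_\xi^2$, and completing the square gives

$$
\mathbb E\|F_{y_0}\|_\zeta^2=(1-\zeta/\xi)^{-2n}\|F\|_\xi^2 .
$$

The same identity holds for $\chi$. Averaging Eq. (12) and using Hölder's inequality,

$$
\|\chi\|_\xi^2\leq\mu^{2n/3}(1-\zeta/\xi)^{-2n}\,\|F\|_\xi^{2\theta}\,\|\chi\|_\xi^{2(1-\theta)}.
$$

Rearranging and applying Theorem 1 proves the upper bound.

*Lower bound.* By Eq. (10), $\nu$ depends only on $\xi$. We may thus take $\eta=1$, so that $\mathcal N$ applies a displacement $D(\alpha)$ with $\alpha$ Gaussian of variance $\xi$. Let $\omega$ be the thermal state with $N$ photons, and let $X$ and $Y$ be truncations converging to $\sqrt\omega$. The numerator in Eq. (2) tends to

$$
\mathbb E\,|\operatorname{Tr}[\omega D(\alpha)]|^2=\frac1{1+\xi(2N+1)}.
$$

The denominator is at most $\operatorname{Tr}\omega^2=1/(2N+1)$. Letting $N\to\infty$ gives $\nu(\mathcal N)\geq1/\xi$. ∎

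**Remark 2 (An example).** The thermal-loss channel with transmissivity $1/2$ and $0.9$ photons in the bath has $\xi\approx0.925$. Its postselected quantum capacity is positive and finite, even with two-way classical communication. It becomes infinite in parallel with a noiseless qubit. The qubits that this channel can produce by itself are therefore not accurate enough to serve as its seed.

## 6. Conclusion

We characterised the postselected quantum capacity without entanglement assistance by a regularised formula, and evaluated it for depolarising channels. For Gaussian channels in parallel with a noiseless qubit we determined it completely: the channel contributes nothing if it is entanglement breaking, and an infinite rate otherwise. The additivity found in Ref. [4] thus depends on entanglement assistance, and does not follow from postselection alone.

Three questions remain open. We have not determined whether a phase-insensitive channel with $0<\xi\leq\sqrt3/2$ has finite capacity when used alone. We do not know the optimal coefficient of $\log N_S$ in Corollary 1. Finally, our codes rely on strong cancellations, and we prove no useful lower bound on their conclusive probability. It would be interesting to know how much of the effect survives when that probability is constrained.

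## Appendix A. Proof of Lemma 3

For complex symmetric matrices $U$ and $U'$, consider the real quadratic form

$$
\mathcal Q_{U,U'}(v):=h(v)-\operatorname{Re}\big(2s^{\mathsf T}Ct-s^{\mathsf T}Us-t^{\mathsf T}U't\big),\qquad v=(s,t).
$$

The first two steps are coherent-state versions of the Gaussian separability criterion [10] and its dual [21].

*Step 1: no $\mathcal Q_{U,U'}$ is positive semidefinite.* Suppose that one is. Then there is a centred Gaussian random vector $g$ such that $2\operatorname{Re}(g^{\mathsf T}v)$ has variance $2\mathcal Q_{U,U'}(iv)$ for every $v$. It follows that

$$
\|f(s,t)\|^2=e^{2\operatorname{Re}s^{\mathsf T}Ct+h(v)}=\mathbb E\,\Big|e^{s^{\mathsf T}Us/2+t^{\mathsf T}U't/2+g^{\mathsf T}v}\Big|^2 .
$$

Hence $\|w(s,t)\|^2=\mathbb E|\phi_g(s)\psi_g(t)|^2$ for entire functions $\phi_g$ and $\psi_g$.

Let $\rho$ be the state obtained by sending half of the squeezed state proportional to $\sum_j2^{-|j|}|j\rangle|j\rangle$ through $\mathcal N$. Its diagonal matrix element at $\mathsf e(\bar s)\otimes\mathsf e(\bar t)$ is proportional to $\|w(s/2,t)\|^2$. Since $\operatorname{Tr}\rho=1$, the functions $\phi_g(s/2)\psi_g(t)$ have finite mean squared Bargmann norm. They therefore represent product vectors, of which $\rho$ is a mixture. So $\rho$ is separable.

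Every pure input state with boundedly many photons arises from the squeezed state by a local operation on the reference, up to normalisation. Such states are dense, and the set of separable states is closed. Thus $\mathcal N$ is entanglement breaking, contrary to assumption.

*Step 2: a witness.* For some $\epsilon>0$, no form $\mathcal Q_{U,U'}+\epsilon|v|^2$ is positive semidefinite either. Otherwise, setting $t=0$ or $s=0$ shows that the corresponding $U$ and $U'$ stay bounded as $\epsilon\to0$, and a limit point contradicts Step 1.

Separate this affine space of forms from the open cone of positive definite forms. The separating functional is nonzero and nonnegative on positive semidefinite forms. It is therefore the expectation under a nonzero centred Gaussian vector $v=(s,t)$. It is nonpositive on the affine space, and hence constant there. This means that

$$
\mathbb E\,ss^{\mathsf T}=0,\qquad\mathbb E\,tt^{\mathsf T}=0,\qquad\mathbb E\big[2\operatorname{Re}s^{\mathsf T}Ct-h(v)\big]>0.
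$$

By the first two identities, $is$ has the same law as $s$, and $it$ has the same law as $t$. Let $P$ and $P'$ be the laws of $(s,t)$ and $(is,it)$, and put $g_\pm:=\operatorname{Re}s^{\mathsf T}Ct\pm h/2$. Then $P$ and $P'$ have the same marginals, and

$$
\mathbb E_P\,g_->0>-\mathbb E_P\,g_-=\mathbb E_{P'}\,g_+.
$$

*Step 3: a cycle.* Round $s$ and $t$ separately, towards zero, onto finite grids. This preserves equality of the marginals. For sufficiently large and fine grids, dominated convergence preserves the inequality $\mathbb E_Pg_->\mathbb E_{P'}g_+$.

Pairs of distributions on a fixed grid with equal marginals form a rational polytope. We may thus assume that all probabilities are rational. Then $P$ is uniform on a finite list $(s_i,t_i)$, with repetitions allowed, and $P'$ is uniform on $(s_i,t_{\pi(i)})$ for some permutation $\pi$. Some cycle of $\pi$, relabelled by $\mathbb Z_k$, satisfies

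$$
\sum_i\big[g_-(s_i,t_i)-g_+(s_i,t_{i+1})\big]=:2k\epsilon'>0.
$$

We have $k\geq2$ because $g_-\leq g_+$. Finally, solve

$$
u_i+u_i'=\epsilon'-g_-(s_i,t_i),\qquad u_i+u_{i+1}'=-\epsilon'-g_+(s_i,t_{i+1}).
$$

This is possible because the prescribed differences $u_{i+1}'-u_i'$ sum to zero. The solution gives $\operatorname{Re}\gamma_{ii}-r_{ii}=\epsilon'$ and $\operatorname{Re}\gamma_{i,i+1}+r_{i,i+1}=-\epsilon'$. ∎

## Appendix B. Proof of Lemma 4

Let $S_i$ be the operator that adds one to the $i$th coordinate of $x\in\mathbb Z_k^m$. Put $S:=\prod_iS_i$, and let $\omega$ be a primitive $k$th root of unity. For $j\in\mathbb Z_k$, let $N_j$ be the sum over $i$ of the spectral projectors of $S_i$ for the eigenvalue $\omega^j$. These operators commute, and $S=\prod_j\omega^{jN_j}$.

Let $J$ be the set of integers within distance $\delta m/(2k)$ of $m/k$. It is nonempty for large $m$, and $d:=|J|-1\leq\delta m/k$. Let $p_j$ be the polynomial of degree at most $d$ with $p_j(l)=\omega^{-jl}$ for $l\in J$. Define

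$$
G:=1-S\prod_jp_j(N_j).
$$

The product $\prod_jp_j(N_j)$ is a sum of operators, each acting on at most $\delta m$ coordinates. Every nonzero entry of $1-G$ therefore has $y_i=x_i+1$ in at least $(1-\delta)m>0$ coordinates. This proves the first two properties.

The matrix $G$ is diagonal in the Fourier basis, and it vanishes on every Fourier vector for which all $N_j$ take values in $J$. For a uniformly random Fourier vector, each $N_j$ is binomial with mean $m/k$. Hoeffding's inequality gives

$$
\operatorname{rank}G\leq2k\,e^{-\delta^2m/(2k^2)}\,k^m .
$$

Lastly, for $0\leq l\leq m$, Lagrange's formula gives

$$
|p_j(l)|\leq\sum_{a=0}^d\frac{m^d}{a!\,(d-a)!}=\frac{(2m)^d}{d!}\leq e^{2m}.
$$

Hence $\|G\|\leq1+e^{2km}$. ∎
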